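# A MAXIMUM PRINCIPLE FOR MLP-INDUCED CLUSTERS IN CAUSAL ATTENTION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multilayer perceptron (MLP) placed after causal attention can make tokens cluster at directions that are not eigenvectors of the value matrix. This was proved in *MLP Layers Refine and Expand Clusters in Causal Attention Dynamics* by linearizing the full token system and controlling its spectrum under perturbation. We give a shorter, more elementary proof of all three main theorems of that paper. When distances to the cluster are weighted geometrically by position, the farthest token sees its predecessors as if they had already converged. Attraction of every prefix therefore follows from an inequality for one token. The argument needs no softmax expansion, no computation of the many-token Jacobian, and no linearized stability theorem. It also gives attracting neighborhoods and convergence constants that are independent of the query and key matrices.

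## 1 INTRODUCTION

Reading depth as time turns a Transformer into a system of interacting particles on a sphere (Geshkovski et al., 2025). Under a causal mask the first particle moves autonomously, and attention alone sends it to a leading eigendirection of the value matrix when the top eigenvalue is real and simple (Karagodin et al., 2024).

Anonymous (2027), called *the source paper* below, showed that an MLP can create other attractors. Its three main theorems construct non-spectral sinks for the first token, extend them to all finite prefixes, and place them at prescribed directions. The main difficulty is to find one neighborhood of parameters that serves every prefix length and all query and key matrices. The source paper, which contains the only earlier proof we know, does this through the spectrum of the perturbed many-token Jacobian.

**Contributions.** The theorems and reference matrices are due to the source paper. We contribute a different proof and the extra uniformity it provides.

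- **One lemma for three theorems.** A first-crossing argument reduces robust attraction of every prefix to the negativity of two quadratic forms for a single token (Lemma B.1).
- **One scalar calculation per construction.** The forms are evaluated only at the reference parameters, using the identity $\mathsf P_{s+h}s=-h$ for a unit vector $s$ and $h\perp s$ (Appendix B.2).
- **Uniform basins.** The attracting neighborhoods do not depend on the query and key matrices. For prescribed directions, their radius does not depend on the prefix length either (Remarks 4.3 and B.2).

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the theorems under their original numbers. Section 5 explains the argument and compares it with the original. Appendix A discusses earlier work, and Appendix B contains the complete proof.

## 2 BACKGROUND: THE ATTENTION–MLP FLOW ON THE SPHERE

Let $d\ge2$, and put $\mathsf P_x=I-xx^\top$ for every $x\in\mathbb R^d$. Vectors carry the Euclidean norm. Triples $p=(V,W_1,W_2)$ of real $d\times d$ matrices carry the Euclidean norm of their $3d^2$ entries, all of which may be perturbed.

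**Activation.** We fix a componentwise activation $\sigma\in C^1(\mathbb R)$ with
$$\sigma(0)=0,\qquad \sigma'(0)>0,\qquad t\sigma(t)>0\quad(t\neq0).$$
This class includes GELU and SiLU, and is the one allowed in Remark C.4 of the source paper.

**Dynamics.** Given $Q,K\in\mathbb R^{d\times d}$ and $\beta>0$, the tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$ obey
$$\dot x_\ell=G(x_\ell,m_\ell;p),\qquad G(x,m;p):=\mathsf P_xW_2\,\sigma(W_1\mathsf P_xVm),\tag{1}$$
where
$$m_\ell=\sum_{j\le\ell}a_{\ell j}x_j,\qquad a_{\ell j}=\frac{e^{\beta\langle Qx_\ell,Kx_j\rangle}}{\sum_{k\le\ell}e^{\beta\langle Qx_\ell,Kx_k\rangle}}.\tag{2}$$
This is a $C^1$ tangent field on a compact manifold, so it has a global $C^1$ flow.

**Attraction.** A unit vector $r$ is *non-spectral* if $\mathsf P_rVr\ne0$, that is, if it is not an eigenvector of $V$. An equilibrium is a *hyperbolic sink* if all eigenvalues of its tangent linearization have negative real part.

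At a synchronized state $X^*=(r,\dots,r)$ we will prove, for suitable $\delta\in(0,1)$ and $\kappa>0$, that
$$E(0)<\delta\ \Longrightarrow\ E(t)\le e^{-\kappa t}E(0)\ \text{ for all }t\ge0,\qquad E(t):=\max_{1\le\ell\le L}\delta^{\ell-L}\|x_\ell(t)-r\|.\tag{3}$$
Since $E$ is a norm of $(x_1,\dots,x_L)-X^*$, this gives exponential convergence on an open neighborhood of $X^*$. The full basin is the union of the preimages of that neighborhood under the flow. It is therefore open and has positive surface measure.

## 3 FIRST-TOKEN ANALYSIS: NON-SPECTRAL SINKS

The first token has $m_1=x_1$, so its equation involves neither $Q$ nor $K$.

**Theorem 3.1 (Robust non-spectral attractors).** *Let $V^0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, and let $u=(e_1+e_2)/\sqrt2$.*

*(i) **Attention only.** A solution of $\dot x=\mathsf P_xV^0x$ on $\mathbb S^{d-1}$ converges to $\operatorname{sign}(\langle x(0),e_1\rangle)e_1$ whenever $\langle x(0),e_1\rangle\ne0$, and hence for almost every initial state.*

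*(ii) **Attention with an MLP.** Let $p^0=(V^0,W_1^0,W_2^0)$, where*
$$W_1^0=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus I_{d-2},\qquad W_2^0=\begin{pmatrix}1&0\\0&0\end{pmatrix}\oplus I_{d-2}.$$
*On some ball $\|p-p^0\|<\varepsilon$ there are $C^1$ maps $p\mapsto x_\pm(p)\in\mathbb S^{d-1}$ with*
$$x_\pm(p^0)=\pm u,\qquad \|\mathsf P_{x_\pm(p)}Vx_\pm(p)\|\ge\frac{\lambda_1-\lambda_2}{4}.$$
*Each $x_\pm(p)$ is a hyperbolic sink of $\dot x=G(x,x;p)$. It satisfies (3) with $L=1$ and with constants independent of $p$.*

## 4 SUBSEQUENT-TOKEN ANALYSIS: SYNCHRONIZATION OF EVERY PREFIX

**Theorem 4.1 (Causal prefixes).** *In Theorem 3.1(ii), suppose also that $d=2$ or $\lambda_1+\lambda_2>0$. Then $\varepsilon$ can be chosen so that, for all $\|p-p^0\|<\varepsilon$, all $Q,K$ and all $L\ge1$, both states $(x_\pm(p),\dots,x_\pm(p))$ are hyperbolic sinks of (1). Each satisfies (3) with $\delta,\kappa$ independent of $p,Q,K,L$.*

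**Theorem 4.2 (Prescribed directions).** *Let $V^0$ be any real $d\times d$ matrix and $s$ a unit vector with $H_s:=\mathsf P_sV^0s\neq0$. Take any $W_1^0$ with $z:=W_1^0H_s\ne0$, and put*
$$W_2^0=\frac{sz^\top}{\|z\|^2},\qquad p^0=(V^0,W_1^0,W_2^0).$$
*On some ball $\|p-p^0\|<\varepsilon$ there are $C^1$ maps $p\mapsto x_\pm(p)\in\mathbb S^{d-1}$ with*
$$x_\pm(p^0)=\pm s,\qquad \|\mathsf P_{x_\pm(p)}Vx_\pm(p)\|\ge\tfrac12\|H_s\|.$$
*For all $p$ in this ball, all $Q,K$ and all $L\ge1$, both states $(x_\pm(p),\dots,x_\pm(p))$ are hyperbolic sinks of (1). Each satisfies (3) with $\delta,\kappa$ independent of $p,Q,K,L$.*

**Remark 4.3 (Arbitrary causal weights).** The original statements allow the attracting neighborhoods and convergence constants to depend on $Q,K$. Here they do not. The proof of (3) uses only that the weights $a_{\ell j}$, $j\le\ell$, are nonnegative, sum to one, and are continuous along trajectories. The estimate therefore also holds for sliding windows, positional biases, and continuously varying $Q(t),K(t)$.

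## 5 IDEAS BEHIND THE PROOF

Suppose that all predecessors of a token $x$ sit at an equilibrium $r$. Its attention average is then $r+\alpha(x-r)$, where $\alpha\in[0,1]$ is the weight it gives itself. To first order its velocity is affine in $\alpha$. If it moves toward $r$ at a definite rate for $\alpha=0$ and for $\alpha=1$, it does so for every $\alpha$.

The weights in (3) reduce the general case to this one. If token $\ell$ attains the maximum defining $E$, then
$$\|x_j-r\|\le\delta\|x_\ell-r\|\qquad\text{for all }j<\ell.$$
At the scale of its own error, its predecessors have already converged. That token moves toward $r$, so the maximum decreases. Hyperbolicity then follows from the decay estimate, which reverses the order of the original argument.

The table lists the steps this replaces. It leaves out the source paper's phase portraits, which are only illustrative. Equation and lemma numbers in the middle column refer to that paper.

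| Task | Source paper | This proof |
|---|---|---|
| Remove $Q,K$ | Differentiate the softmax average and cancel terms, (32) | The weights form a convex combination |
| Couple the tokens | Compute the perturbed Jacobian blocks, (33)–(36), and factor the spectrum, Lemma C.5 | One triangle inequality |
| Keep a margin under perturbation | Compactness over moving tangent spaces or frames | Continuity of $DG$ at one point of Euclidean space |
| Prove attraction | A trapping argument in a chart for one token; product charts and linearized stability, Lemma C.6, for prefixes | One first-crossing argument for all three theorems |

Both proofs obtain the $C^1$ branches from the implicit function theorem. Apart from that theorem, we use only calculus and differentiability of the flow.

## 6 CONCLUSION AND LIMITATIONS

All three theorems follow from one maximum principle and two short evaluations of a quadratic form. The decay estimate uses attention only as a causal averaging operation.

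**Limitations.** As in the source paper, the results are local and concern a single-head model. The radii $\varepsilon$ and $\delta$ are not explicit. In Theorem 4.1, the neighborhood supplied by (3) shrinks as $L$ grows.

# APPENDIX

## A RELATED WORKS

**The original proof.** Besides its statements and constructions, we take from Anonymous (2027) the continuation of equilibria by the implicit function theorem and the interpolation parameter $\alpha\in[0,1]$. There $\alpha$ stands for the equilibrium weight $1/\ell$. Here it is the actual self-weight along a trajectory. The two quadratic forms computed below agree with that paper's reference linearizations, and its proof of Theorem 4.2 also exploits the rank-one range of $W_2^0$.

**Stability of cascades.** Rescaling the stages of a cascade to make their coupling small is standard in contraction theory (Lohmiller & Slotine, 1998; Russo et al., 2010). Maxima of rescaled Lyapunov functions are standard in small-gain theory (Dashkovskiy et al., 2010). Our function $E$ is an instance of these ideas. Because attention rows sum to one, a single ratio $\delta$ works for every length and every attention pattern. No theorem from these works is used.

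**Causal attention.** Theorem 3.1(i) is the classical normalized linear flow argument; see Karagodin et al. (2024, Lemma 1). Those authors also observe that their consensus proof for $V=I$ needs only positive $C^1$ weights. Rodríguez Abella et al. (2026) survey consensus proofs that treat causal attention as an input-to-state stable cascade. Yi (2026) uses triangular Jacobians to find unsynchronized sinks of attention alone in which later tokens lie off the eigendirections.

**Additive feed-forward fields.** Mudarisov et al. (2026) and Maranzatto et al. (2026) add a feed-forward field to attention, whereas (1) composes the two. The latter steer tokens into a small ball around a prescribed point. They too obtain independence of $Q,K$ by bounding attention as a convex combination.

## B MAIN THEORY

### B.1 Terminology

Fix a reference triple $p^0$ and a unit vector $s$. The function $G$ in (1) is defined and $C^1$ for all $x,m\in\mathbb R^d$ and all $p$. Let $A=\partial_xG$ and $B=\partial_mG$, evaluated at $(s,s;p^0)$. For $h\in s^\perp$ and $\alpha\in[0,1]$, define
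$$q_\alpha(h):=\frac{d}{d\tau}\Big|_{\tau=0}\big\langle h,\,G(s+\tau h,\,s+\alpha\tau h;\,p^0)\big\rangle=\langle h,(A+\alpha B)h\rangle.$$
To evaluate these forms we use the exact identity
$$\mathsf P_{s+\tau h}\,s=s-(s+\tau h)=-\tau h.\tag{4}$$

Lemma B.1, proved independently in Appendix B.3, gives the one-token conclusions when $G(s,s;p^0)=0$ and $q_1$ is negative definite. It gives the conclusions for all prefixes when $q_0$ is negative definite as well. We apply it once for each sign and keep the smaller radius $\varepsilon$.

### B.2 Proofs of the main theorems

**Proof of Theorem 3.1(i).** Let $\xi(t)=e^{tV^0}x(0)$. Differentiation shows that $\xi/\|\xi\|$ solves the equation, and $e^{-\lambda_1t}\xi(t)\to\langle x(0),e_1\rangle e_1$. The excluded initial states form an equator, which has measure zero. ∎

**Proof of Theorems 3.1(ii) and 4.1.** Let $s=\pm u$ and $\mu=\langle s,V^0s\rangle=(\lambda_1+\lambda_2)/2$. The reference residual is $\|V^0s-\mu s\|=(\lambda_1-\lambda_2)/2$.

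Take $h\perp s$, which means $h_2=-h_1$. In this proof subscripts denote coordinates. Put $x=s+\tau h$, $m=s+\alpha\tau h$ and $w=\mathsf P_xV^0m$. The MLP output is
$$N:=W_2^0\sigma(W_1^0w)=\sigma(w_1+w_2)\,e_1+\sum_{k\ge3}\sigma(w_k)\,e_k.$$
Using $e_1+e_2=\pm\sqrt2\,s$, the symmetry of $\mathsf P_x$, and (4), we get
$$\begin{aligned}
w_1+w_2&=\pm\sqrt2\,\langle-\tau h,V^0m\rangle=-\tau(\lambda_1-\lambda_2)h_1+O(\tau^2),\\
w_k&=\lambda_km_k-\langle x,V^0m\rangle x_k=-\tau(\mu-\alpha\lambda_k)h_k+O(\tau^2)\qquad(k\ge3).
\end{aligned}$$
Thus $N=O(\tau)$. It follows that $G(s,s;p^0)=0$ and that $\langle h,G\rangle=\langle\mathsf P_xh,N\rangle=\langle h,N\rangle+O(\tau^2)$. Hence
$$q_\alpha(h)=-\sigma'(0)\Big[(\lambda_1-\lambda_2)h_1^2+\sum_{k\ge3}(\mu-\alpha\lambda_k)h_k^2\Big].$$
Since $h_2=-h_1$ and $\mu>\lambda_2\ge\lambda_k$ for $k\geq 3$, the form $q_1$ is negative definite on $s^\perp$. So is $q_0$ if $d=2$ or $\mu>0$. Lemma B.1 gives both theorems. ∎

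**Proof of Theorem 4.2.** Here
$$G(x,m;p^0)=c(x,m)\,\mathsf P_xs,\qquad c(x,m):=\frac{\langle z,\sigma(W_1^0\mathsf P_xV^0m)\rangle}{\|z\|^2}.$$
Thus $G(s,s;p^0)=0$, and (4) gives
$$q_\alpha(h)=-c(s,s)\|h\|^2,\qquad c(s,s)=\frac{\sum_i z_i\sigma(z_i)}{\|z\|^2}>0.$$
Lemma B.1 therefore applies at $s$. Replacing $s$ by $-s$ negates $H_s$ and $z$ and leaves $p^0$ unchanged, so it also applies at $-s$. ∎

### B.3 Technical lemma

**Lemma B.1 (Maximum principle for causal prefixes).** *Suppose that $G(s,s;p^0)=0$ and that $q_1$ is negative definite on $s^\perp$. Then there are $\varepsilon,\kappa>0$, $\delta\in(0,1)$, and a $C^1$ map $p\mapsto r=r(p)\in\mathbb S^{d-1}$ on $\|p-p^0\|<\varepsilon$, with*
$$r(p^0)=s,\qquad\|\mathsf P_rVr\|\ge\tfrac12\|\mathsf P_sV^0s\|,$$
*such that for every $p$ in this ball:*

*(a) For $L=1$, the point $r$ is a hyperbolic sink of (1) and satisfies (3).*

*(b) If $q_0$ is also negative definite on $s^\perp$, the same holds for $(r,\dots,r)$, for all $L,Q,K$.*

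**Proof.** Let $\mathcal I=\{1\}$ in case (a) and $\mathcal I=[0,1]$ in case (b). In either case every self-weight $a_{\ell\ell}$ lies in $\mathcal I$. Since $q_\alpha=\alpha q_1+(1-\alpha)q_0$, there is $\kappa>0$ with
$$q_\alpha(h)\le-2\kappa\|h\|^2\qquad(h\perp s,\ \alpha\in\mathcal I).$$

**Step 1: the equilibrium.** Consider the map $x\mapsto\mathsf P_sG(x,x;p)$ from $\mathbb S^{d-1}$ to $s^\perp$. At $(s,p^0)$ it vanishes. Its differential there is an endomorphism of $s^\perp$ with quadratic form $q_1$, and so is invertible. The implicit function theorem gives a $C^1$ branch of zeros $r=r(p)$ with $r(p^0)=s$, the same in cases (a) and (b).

For $p$ near $p^0$, continuity gives the residual bound and $\langle r,s\rangle>0$. The vector $G(r,r;p)$ is parallel to $s$ and orthogonal to $r$, so it is zero. Thus $X^*=(r,\dots,r)$ is an equilibrium for all $L,Q,K$.

**Step 2: one token.** Suppose that $\|p-p^0\|\le\delta$ and $\|r-s\|\le\delta$. Let $x=r+y\in\mathbb S^{d-1}$, $m\in\mathbb R^d$ and $\alpha\in\mathcal I$. We claim that, if $\delta$ is small enough,
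$$0<\|y\|\le\delta,\quad\|m-r-\alpha y\|\le\delta\|y\|\quad\Longrightarrow\quad\langle y,G(x,m;p)\rangle<-\kappa\|y\|^2.\tag{5}$$

The $o(\cdot)$ terms below refer to $\delta\to0$ and are uniform in $p,x,m,\alpha$. We have $\|m-r\|\le2\|y\|$, so the segment from $(r,r;p)$ to $(x,m;p)$ lies within $O(\delta)$ of $(s,s;p^0)$. Integrating the continuous derivative of $G$ along it, and using $G(r,r;p)=0$, gives
$$G(x,m;p)=Ay+B(m-r)+o(\|y\|)=(A+\alpha B)y+o(\|y\|).\tag{6}$$
The chord $y=x-r$ is orthogonal to its midpoint $(x+r)/2$, which is within $2\delta$ of $s$. Hence $\|y-\mathsf P_sy\|=|\langle y,s\rangle|\le2\delta\|y\|$, and
$$\langle y,G(x,m;p)\rangle=q_\alpha(\mathsf P_sy)+o(\|y\|^2)\le(-2\kappa+o(1))\|y\|^2.$$
This proves (5). Fix such a $\delta<1$. Then choose $\varepsilon\le\delta$ so that Step 1 applies and $\|r(p)-s\|\le\delta$ whenever $\|p-p^0\|<\varepsilon$. None of these choices involves $L$, $Q$ or $K$.

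**Step 3: all tokens.** Write $y_\ell=x_\ell-r$, and let $E(0)<\eta<\delta$. Suppose that $e^{\kappa t}E(t)$ reaches $\eta$. Let $t_*>0$ be the first such time, and let $\ell$ attain the maximum defining $E(t_*)$. At that time $0<\|y_\ell\|\le E(t_*)<\delta$, and $\|y_j\|\le\delta^{\ell-j}\|y_\ell\|\le\delta\|y_\ell\|$ for $j<\ell$. Consequently
$$\|m_\ell-r-a_{\ell\ell}y_\ell\|=\Big\|\sum_{j<\ell}a_{\ell j}y_j\Big\|\le\delta\|y_\ell\|.$$
By (5) with $\alpha=a_{\ell\ell}$, the function $e^{2\kappa t}\|y_\ell(t)\|^2$ has strictly negative derivative at $t_*$. So $e^{\kappa t}E(t)>\eta$ just before $t_*$, contradicting the choice of $t_*$. Thus $e^{\kappa t}E(t)<\eta$ for all $t\ge0$. Letting $\eta\downarrow E(0)$ proves (3).

**Step 4: hyperbolicity.** Let $J$ be the tangent linearization of (1) at $X^*$, so that the time-$t$ flow has differential $e^{tJ}$ there. Apply (3) to initial states on a curve through $X^*$, divide by the curve parameter, and let that parameter decrease to zero. This gives $\|e^{tJ}\|\le e^{-\kappa t}$ in the operator norm induced by the weighted maximum norm of (3). Every eigenvalue of $J$ therefore has real part at most $-\kappa$. ∎

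**Remark B.2 (A basin radius independent of the prefix length).** In Theorem 4.2 we have $G(s,m;p^0)=0$ for every $m$, so $B=0$. Then (6), and with it the conclusion of (5), holds when the condition on $m$ is replaced by $\|m-r\|\le\|y\|$. A token attaining the unweighted maximum $\max_\ell\|x_\ell-r\|$ meets this condition by convexity. Step 3 therefore proves (3) for the unweighted maximum. In that theorem, every configuration whose tokens all start at distance less than $\delta$ from $r$ converges at rate $\kappa$, whatever $L$, $Q$ and $K$ may be.
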